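# Linear smoothed complexity of the support vector machine regularization path

Claude

*Autonomous unpublished manuscript*

**Abstract**

The regularization path of the support vector machine (SVM) is piecewise linear. Its number of breakpoints was conjectured to be linear in the sample size, but it is exponential in the worst case. We show that the conjectured behavior holds after a Gaussian perturbation. Take $n$ arbitrary labeled points in the unit ball of $\mathbb R^d$ and add noise of standard deviation $\sigma$ to each coordinate. The entire path, with an unpenalized intercept, then has $\widetilde O\big((n+\sqrt{nd})(1/\sigma+\sqrt d)\big)$ breakpoints in expectation. In every fixed dimension $d\ge2$, for small $\sigma$ and large $n$, we determine the smoothed complexity up to a constant factor: it is $\Theta(n/\sqrt\sigma)$. The proofs combine a duality gap identity with an explicit formula for the law of the data at a breakpoint.

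## 1 Introduction

Training an SVM requires choosing a regularization parameter. Hastie *et al.* [7] showed that the solutions for all parameters can be computed by following a piecewise linear path, with one step each time a point joins or leaves the margin. From their experiments they conjectured that the number of steps is linear in the number of points. Gärtner, Jaggi and Maria [5] refuted this in the worst case, with $n$ points whose path has $\Omega(2^{n/2})$ pieces. Approximate paths are always short [6], but this does not explain why exact paths are short in practice.

*Smoothed analysis* [15] addresses such gaps by perturbing an adversarial input. The Lasso path is also exponential in the worst case [10]. Li and Singer [9] proved that its smoothed complexity is polynomial, and Sharma [14] recently obtained a bound in expectation. Li and Singer proposed the SVM as a next target. To our knowledge, no polynomial smoothed bound was known for it. The closest average-case result that we know is Portnoy's $O_P(n\log n)$ bound for regression quantiles in fixed dimension [13].

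The SVM has a difficulty of its own. An inactive Lasso feature has no influence on the solution, so its noise can be resampled freely. A point that violates the margin does influence the SVM solution, and so moves the hyperplane that it is about to cross. Moreover, the objective is not strongly convex in the intercept.

We obtain the following bounds on the expected number of breakpoints of the entire path:

- $\widetilde O\big((n+\sqrt{nd})(1/\sigma+\sqrt d)\big)$ for all $n$ and $d$ (Theorem 1),
- $O(dn/\sqrt\sigma)$ plus a term sublinear in $n$, which gives the conjectured linear growth in fixed dimension (Theorem 2),
- a lower bound of order $n/\sqrt\sigma$, already in the plane (Theorem 3).

We use ideas from two lines of work. The first is *safe screening*, where strong convexity and a duality gap confine a solution to a sphere [4, 11] (see also [12] for sample screening in the SVM). The second is the analysis of the shadow simplex method, where one counts edges by showing that they are typically long [8, 2]. In particular, Bach and Huiberts [1] obtain a $\sigma^{-1/2}$ dependence by separating both slacks and multipliers and then charging consecutive triples, and we follow this counting scheme. Their multipliers are separated by a random objective that the algorithm chooses. Here the path is prescribed, so all the separation has to come from the data.

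Section 2 derives the bounds and Section 3 specializes them. The longer proofs are in the supplementary material.

## 2 Counting breakpoints

### 2.1 Model and notations

We write $[n]=\{1,\dots,n\}$, and $\|\cdot\|$ for the Euclidean and operator norms. The letters $c,C$ denote positive absolute constants.

Let $n\ge2$ and $0<\sigma\le1$. An adversary chooses labels $y_j\in\{\pm1\}$ and centers $\bar x_j\in\mathbb R^d$ with $\|\bar x_j\|\le1$. The observations $x_j\sim\mathcal N(\bar x_j,\sigma^2I_d)$ are independent. We set $z_j=y_jx_j=\bar z_j+\sigma g_j$ with $g_j$ standard Gaussian, and let $Z,G\in\mathbb R^{n\times d}$ have rows $z_j,g_j$. For $\lambda>0$, the SVM and its dual are

$$\min_{w\in\mathbb R^d,\,b\in\mathbb R}\ \frac\lambda2\|w\|^2+\sum_{j=1}^n\big(1-\langle z_j,w\rangle-y_jb\big)_+,\qquad \max_{\alpha\in\mathcal Q}\ \sum_{j=1}^n\alpha_j-\frac{\|Z^\top\alpha\|^2}{2\lambda},\tag{1}$$

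where $\mathcal Q=\{\alpha\in[0,1]^n:y^\top\alpha=0\}$. Put $\beta=\lambda b$ and $\xi_j=\langle z_j,Z^\top\alpha\rangle+y_j\beta-\lambda$. The optimality conditions are

$$\lambda w=Z^\top\alpha,\qquad\alpha\in\mathcal Q,\qquad \xi_j>0\Rightarrow\alpha_j=0,\qquad\xi_j<0\Rightarrow\alpha_j=1.\tag{2}$$

The optimal $w$ is unique. If it vanishes for one $\lambda$, it vanishes for all, and we say that the path has no breakpoints. We leave this trivial case aside.

The *partition* at $\lambda$ consists of the sets $\{j:\alpha_j=1\}$, $\{j:0<\alpha_j<1\}$ and $\{j:\alpha_j=0\}$. Indices in the middle set are *fractional*. A *breakpoint* is a $\lambda>0$ at which the partition is not locally constant. We denote their number by $N$.

### 2.2 Basic properties

**Proposition 1.** *Almost surely, the following holds for all $\lambda$. At any solution, at most $d+1$ indices have $\xi_j=0$. The dual solution is unique and continuous in $\lambda$. Each partition occupies an interval, on which $\alpha$ is affine. If the partition has a fractional index, then $\beta$ is unique and affine there too.*

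*Proof.* Almost surely, any $d+1$ or fewer of the vectors $(z_j,y_j)$ are independent, and so are any $d+2$ vectors $(z_j,y_j,1)$ that include both labels. Suppose that $d+2$ indices have $\xi_j=0$. By the second property they share a label. Since $w\neq0$, the corresponding points lie on a hyperplane, which contradicts the first property.

By (2), $\alpha_j$ is determined whenever $\xi_j\ne0$. The other coordinates are determined by $\sum_j\alpha_j(z_j,y_j)=(\lambda w,0)$. Continuity follows from uniqueness and compactness of $\mathcal Q$. A fractional index has $\xi_j=0$, which determines $\beta$. Finally, for a fixed partition, (2) defines a convex set of triples $(\alpha,\beta,\lambda)$. $\square$

We use normalized variables:

$$D=\|Z^\top\alpha\|,\quad \theta=\frac{Z^\top\alpha}{D},\quad\rho=\frac\lambda D=\frac1{\|w\|},\quad\nu=\sum_j\alpha_j,\quad m_j=\langle z_j,\theta\rangle .$$

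The *slack* of point $j$ is $e_j=\xi_j/D=m_j-t_{y_j}$, where $t_\pm=\rho\mp\beta/D$. Since $y^\top\alpha=0$ and $\alpha_je_j\le0$,

$$D=\alpha^\top m=\rho\nu+\alpha^\top e\le\rho\nu.\tag{3}$$

### 2.3 A safe sphere along the path

Let primes denote the variables at a second parameter $\lambda'$. Computing $\langle Z^\top\alpha',\theta\rangle$ in two ways gives

$$D'-\tfrac{D'}2\|\theta-\theta'\|^2=\rho\nu'+\alpha'^\top e.$$

By (2), $(\alpha'_j-\alpha_j)e_j\ge0$ for all $j$. Subtracting (3) therefore yields

$$(\rho\nu-D)-(\rho\nu'-D')=\frac{D'}2\|\theta-\theta'\|^2+\sum_j|\alpha'_j-\alpha_j|\,|e_j|.\tag{4}$$

The left side is the duality gap of $\alpha'$ in the SVM with prescribed margin $\rho$. As for the safe spheres of [4, 11], it controls a squared distance. We will also need the last sum.

**Proposition 2.** *The variables $\nu,D,\rho$ are nondecreasing in $\lambda$. For $\lambda<\lambda'$,*

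$$D\|\theta-\theta'\|^2+\sum_j|\alpha'_j-\alpha_j|\big(|e_j|+|e'_j|\big)\ \le\ (\rho'-\rho)(\nu'-\nu)\ \le\ \frac D4\Big(\frac{\lambda'}\lambda-1\Big)^2.\tag{5}$$

*Proof.* Equation (4) and its symmetric version give

$$\rho(\nu'-\nu)\le D'-D\le\rho'(\nu'-\nu).$$

If $\nu'<\nu$, then $D'<D$ and $\rho'\le\rho$, which contradicts $\rho D<\rho'D'$. If $\nu'=\nu$, then $D'=D$ and $\rho'>\rho$. If $\nu'>\nu$, then $D'>D$ and $\rho'\ge\rho$. This proves monotonicity.

Adding the two versions of (4) gives the first inequality. For the second, put $A=\rho'/\rho-1$ and $B=D'/D-1$. Then $(\rho'-\rho)(\nu'-\nu)\le DAB$ and $A+B\le\lambda'/\lambda-1$. $\square$

### 2.4 Patterns and events

Rescaling the data only reparametrizes the path. For the upper bounds we therefore divide the data by $\sigma$, so that $z_j=\bar z_j+g_j$ with $\|\bar z_j\|\le1/\sigma$. Set

$$r=\max\big(1,\max_j\|z_j\|\big),\qquad\Lambda=1/\sigma+\sqrt{d+\log n}.$$

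Gaussian concentration gives $\mathbb E r^2\le C\Lambda^2$.

A *pattern* $\pi$ consists of a partition $[n]=L\cup E\cup R\cup\{i\}$ and a value $a\in\{0,1\}$, such that $L\ne\emptyset$, $|E|\le d$, and $E$ contains both labels. We write $S=E\cup\{i\}$. A parameter $\lambda$ *realizes* $\pi$ if

$$\alpha_L=1,\qquad\alpha_E\in(0,1)^E,\qquad\alpha_R=0,\qquad\alpha_i=a,\qquad e_i=0.$$

Such a $\lambda$ is a *regular event*. An *event* is a regular event or a breakpoint.

At most $n+1$ breakpoints are not regular. There are two cases.

- Suppose that some class has no fractional index. Then $\nu/2$ is an integer in $[1,n/2]$. The parameters sharing a value of $\nu$ form an interval. They also share $D$, hence $\alpha$ by uniqueness. So each value accounts for at most two breakpoints.
- Otherwise, continuity shows that some nonfractional index $i$ has $e_i=0$. The breakpoint is regular unless the corresponding $L$ is empty. In that case no slack is negative, and multiplying $(\alpha,\beta,\lambda)$ by a factor in $(0,1)$ preserves (2). The partition is then constant on $(0,\lambda)$, which can hold for only one breakpoint.

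We now describe the law of the data at a regular event. Fix $\pi$ and define the affine space

$$\mathcal A=\{\alpha\in\mathbb R^n:\alpha_L=1,\ \alpha_R=0,\ \alpha_i=a,\ y^\top\alpha=0\},$$

of dimension $|E|-1$. Let $\mathcal M$ be the space of vectors $m\in\mathbb R^n$ that take a common value $t_+$ on the positive points of $S$ and a common value $t_-$ on its negative points. For $m\in\mathcal M$, put $e_j=m_j-t_{y_j}$ and $\rho=(t_++t_-)/2$. Let

$$\mathcal C=\{(m,\alpha)\in\mathcal M\times\mathcal A:\ e_L\le0,\ e_R\ge0,\ \alpha_E\in(0,1)^E,\ \alpha^\top m>0\}.$$

**Proposition 3.** *Almost surely, at most one $\lambda$ realizes $\pi$. There is an auxiliary variable $\chi$, with a $\sigma$-finite measure $\omega$, which determines a unit vector $\theta$ and vectors $p_1,\dots,p_n\perp\theta$, such that the following holds. Define $Z(\chi,m,\alpha)$ by*

$$z_j=m_j\theta+p_j-\frac{\mathbb 1_{\{j\in L\}}}{|L|}\sum_{l\in S}\alpha_lp_l,\tag{6}$$

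*and let $\varphi$ be the density of $Z$. For every measurable $f\ge0$,*

$$\mathbb E\big[f(Z,\theta,m,\alpha)\,\mathbb 1_{\{\pi\text{ realized}\}}\big]=\int\omega(d\chi)\int_{\mathcal C}f(Z,\theta,m,\alpha)\,\varphi(Z)\,(\alpha^\top m)^{d-|E|}\,dm\,d\alpha .\tag{7}$$

*On the left, the variables are taken at the parameter that realizes $\pi$.*

The proof is in Section A.1. By (7), almost surely $e_j\ne0$ for all $j\notin S$ at a regular event. Regular events and realized patterns are thus in bijection. We denote their number by $M$, and note that $M\le2n3^{n-1}$.

A *triple* is a sequence $\lambda_1<\lambda_2<\lambda_3$ of three consecutive events. The next statement is proved in Section A.2.

**Proposition 4.** *Almost surely, the following holds for every triple of regular events. Let $E,i,a$ come from the pattern of $\lambda_2$. At one of $\lambda_1,\lambda_3$ we have $\alpha_i=a$ and $e_i\ne0$. At the other we have $\alpha_i\ne a$ and $e_i=0$. At both, $e_j=0$ for all $j\in E$.*

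### 2.5 Most events are separated

**Separating the slacks:** Put $K_1=4\sqrt n+\sqrt d$ and $s=1/(100\sqrt nK_1)$. A regular event is *separated* if $D\ge s$ and $|e_j|\ge s$ for all $j\notin S$.

**Proposition 5.** *The expected number of regular events that are not separated is at most $0.04\,\mathbb EM+1$.*

*Proof.* Let $\Omega_1=\{\|G\|\le K_1\}$. We have $\mathbb P(\|G\|>\sqrt n+\sqrt d+x)\le e^{-x^2/2}$ for $x\ge0$ [3]. Hence $\mathbb P(\Omega_1^c)\le e^{-9n/2}$ and $\mathbb E[M\mathbb 1_{\Omega_1^c}]\le1$.

Fix $\pi$. Let $v\in\mathcal M$ equal $1$ on $L$, $2$ on $S$ and $3$ on $R$. In (7), translate $m$ to $m+sv$, keeping $\chi$ and $\alpha$ fixed. Every slack outside $S$ moves away from zero by $s$, and $D=\alpha^\top m$ increases by at least $s$. So the image lies in $\mathcal C$ and describes a separated event. The factor $D^{d-|E|}$ does not decrease.

By (6), only the components of the data along $\theta$ move. If the starting point is in $\Omega_1$, then $\varphi$ is multiplied by

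$$\exp\big(-s\langle G\theta,v\rangle-\tfrac12s^2\|v\|^2\big)\ge\exp\big(-3s\sqrt nK_1-\tfrac92ns^2\big)\ge0.96 .$$

Thus $\mathbb P(\pi\text{ realized and separated})\ge0.96\,\mathbb P(\pi\text{ realized},\,\Omega_1)$. Summing over $\pi$ concludes the proof. $\square$

**Separating the dual variables:** Suppose that $2\le d\le n$. For a large enough absolute constant $C_0$, put

$$r_0=1/\sigma+C_0\sqrt{d\log n},\qquad K_2=C_0\sqrt{nd\log n},\qquad H=2dr_0K_2 .$$

A regular event is *interior* if $\alpha_j\in[\kappa,1-\kappa]$ for all $j\in E$, where

$$\kappa=\frac1{100d^2}\min\Big(1,\frac{D}{H\rho}\Big).\tag{8}$$

**Proposition 6.** *The expected number of regular events that are not interior is at most $0.04\,\mathbb EM+2$.*

The proof, in Section A.3, moves $\alpha_E$ away from the boundary of its box. By (6), the compensating change in the data is shared among all the points of $L$, so it has little effect on the density.

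### 2.6 Bounds on the number of breakpoints

Call a triple *clean* if its three events are regular and separated. For Theorem 2, we also require them to be interior. Let $N'\ge\max(N,M)$ be the number of events.

In both cases, the expected number of events that fail the requirements is at most $n+4+0.08\,\mathbb EN'$. Each event belongs to at most three triples, and $\mathbb EN'<\infty$. Therefore

$$\mathbb EN\le\mathbb EN'\le C\big(n+\mathbb E\,\#\{\text{clean triples}\}\big).\tag{9}$$

At a regular event $|t_\pm|\le r$, so $\rho\le r$. If the event is separated, (3) gives $s\le D\le nr$ and $\rho\ge s/n$. Hence $\lambda\in[s^2/n,\,nr^2]$. No point lies in more than two of the intervals $(\lambda_1,\lambda_3)$. It follows that for every $x>0$,

$$\#\{\text{clean triples with }\lambda_3/\lambda_1\ge1+x\}\le4(1+1/x)\log(nr/s).\tag{10}$$

**A bound in every dimension:** Consider a clean triple, and use subscripts $1,3$ for the values of $\theta,D,\rho,\nu$ at its ends. In Proposition 4, choose $j\in E$ with $y_j=y_i$. At both ends, $e_i=\langle z_i-z_j,\theta\rangle$. This vanishes at one end and has absolute value at least $s$ at the other. By (5),

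$$s\le2r\|\theta_1-\theta_3\|\le r(\lambda_3/\lambda_1-1).$$

We apply (10) with $x=s/r$. Since $\log(r/\Lambda)\le r/\Lambda$, we have $\mathbb E[r\log(nr/s)]\le C\Lambda\log(n\Lambda/s)$. Together with (9), this proves our first bound.

**Theorem 1.** *For all $n\ge2$, $d\ge1$ and $\sigma\in(0,1]$, and for all centers and labels,*

$$\mathbb EN\le C\,\big(n+\sqrt{nd}\big)\Big(\frac1\sigma+\sqrt{d+\log n}\Big)\log\frac{nd}\sigma .$$

**A linear bound:** Let $2\le d\le n$, so that $1/s\le500n$, and require the events of a clean triple to be interior. By Proposition 4, the term of index $i$ in (5) is at least $s\kappa$, with $\kappa$ evaluated at one end of the triple. Hence

$$s\kappa\le(\rho_3-\rho_1)(\nu_3-\nu_1)\le\frac{D_1}4\Big(\frac{\lambda_3}{\lambda_1}-1\Big)^2.\tag{11}$$

Suppose first that $\kappa<1/(100d^2)$. At either end $D/\rho\ge D_1/r$, so (8) and (11) give

$$\lambda_3/\lambda_1-1\ge\sqrt{s/(25d^2Hr)}.$$

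By (10), the expected number of such triples is at most

$$Cd\sqrt{nH\Lambda}\,\log(n/\sigma)\le Cd^{9/4}n^{3/4}\sigma^{-1}\log^2(n/\sigma).$$

Each remaining clean triple satisfies

$$\sqrt{(\rho_3-\rho_1)(\nu_3-\nu_1)}\ge c/(d\sqrt n).\tag{12}$$

To sum the left side, let $\nu_{\max}\le n$ be twice the size of the smaller class, so that $\nu\le\nu_{\max}$. If $\rho\ge2/\sigma$, pick a label $y$ with $t_y\ge\rho$. Every point of this class with $\alpha_j<1$ has $m_j\ge\rho$, and hence $\langle g_j,\theta\rangle\ge\rho/2$. There are at most $4\|G\|^2/\rho^2$ such points. Therefore

$$\nu_{\max}-\nu\le8\|G\|^2/\rho^2.$$

Split the range of $\rho$ into the blocks $(0,2/\sigma]$ and $(2^k/\sigma,2^{k+1}/\sigma]$ for $k\ge1$. At most $2\log_2r$ clean triples have their ends in different blocks. For the others, we use monotonicity and the Cauchy–Schwarz inequality within each block. The left sides of (12) then sum to at most

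$$2\sqrt{2n/\sigma}+\sum_{k\ge1}2\sqrt{\frac{2^k}\sigma\cdot\frac{8\|G\|^2\sigma^2}{4^k}}\le C\big(\sqrt{n/\sigma}+\|G\|\big).$$

Since $\mathbb E\|G\|\le2\sqrt n$, the expected number of clean triples satisfying (12) is at most $Cdn/\sqrt\sigma$. For $d=1$ there are no patterns, and $N\le n+1$. We have proved the following.

**Theorem 2.** *For all $n\ge2$, $d\le n$ and $\sigma\in(0,1]$, and for all centers and labels,*

$$\mathbb EN\le C\,\frac{dn}{\sqrt\sigma}+C\,\frac{d^{9/4}n^{3/4}}{\sigma}\log^2\frac n\sigma .$$

The leading term has the correct dependence on both $n$ and $\sigma$, as we show in Section B.

**Theorem 3.** *There is an absolute constant $\sigma_0>0$ such that the following holds. For $d\ge2$, $\sigma\le\sigma_0$ and $n\ge C\max(d,\sigma^{-1/2})$, there are centers and labels for which*

$$\mathbb P\Big(N\ge\frac{c\,n}{d\sqrt\sigma}\Big)\ge1-e^{-9n/2}.$$

## 3 Special cases of interest

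### 3.1 Fixed dimension

Fix $d\ge2$. Suppose that $\sigma\le\sigma_0$, $n\ge Cd$ and $n\ge\sigma^{-2}\log^8(n/\sigma)$. Theorems 2 and 3 give

$$\sup_{\bar x,y}\ \mathbb EN=\Theta\big(n/\sqrt\sigma\big),$$

with constants depending only on $d$.

### 3.2 Gaussian mixtures

Suppose that each class is a mixture of Gaussians with covariance $\sigma^2I_d$ and centers in the unit ball. Conditioning on the labels and the components puts us in our model. For fixed $d$ and $\sigma$, Theorem 2 gives $\mathbb EN=O(n)$. This is the growth conjectured in [7]. It holds for any number of components, any class imbalance and any overlap between the classes.

### 3.3 The $\nu$-SVM

The exponential example of [5] is formulated for the $\nu$-SVM. Up to scaling, this problem minimizes $\|Z^\top\alpha\|^2/2$ over $\alpha\in\mathcal Q$ subject to $\sum_j\alpha_j=\nu$. Suppose that its value is positive, that is, the reduced convex hulls of the two classes are disjoint. Comparison with $\alpha=0$ shows that a Lagrange multiplier $\lambda$ of the last constraint is positive. The minimizer then solves the dual in (1) at this $\lambda$. So this path visits at most $2N+1$ partitions, and Theorems 1 and 2 apply to it.

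## 4 Conclusion

The exact SVM path has polynomial smoothed complexity, nearly linear in $n$ whenever $d\le n$. In fixed dimension and for large samples, its order is $n/\sqrt\sigma$. We have not determined the optimal dependence on $d$, nor the exponent of $\sigma$ when $d$ grows or $n$ is below $\sigma^{-2}$. Our results concern noise added to the feature vectors, and do not cover noise added before a nonlinear kernel map.

# Supplementary Material

## A Proofs

### A.1 The law of the data at an event (Proposition 3)

Choose $j_+,j_-\in E$ with labels $+1,-1$. Let $\zeta$ be the list of the $|E|-1$ differences $z_j-z_{j_{y_j}}$ for $j\in S\setminus\{j_+,j_-\}$. These are almost surely linearly independent. Their orthogonal complement $W=W(\zeta)$ then has dimension $d-|E|+1$.

We use the following linear coordinates for $Z$:

$$\zeta,\qquad z_{j_+},\ z_{j_-},\qquad(z_j)_{j\in R},\qquad z_\Sigma=\sum_{j\in L}z_j,\qquad\big(z_j-z_\Sigma/|L|\big)_{j\in L}.$$

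If $\pi$ is realized, then $u=Z^\top\alpha$ lies in $W\setminus\{0\}$, and

$$z_\Sigma=u-\sum_{j\in S}\alpha_jz_j.\tag{13}$$

For fixed $(z_j)_{j\in S}$, formula (13) is an affine map $(u,\alpha)\mapsto z_\Sigma$ from $W\times\mathcal A$ to $\mathbb R^d$. Both spaces have dimension $d$. Its Jacobian $J$ is that of the map $\alpha\mapsto\Pi_{W^\perp}\sum_{j\in S}\alpha_jz_j$, where $\Pi$ denotes orthogonal projection. So $J$ depends only on $\zeta$ and $\Pi_{W^\perp}z_{j_\pm}$.

If $J=0$, the image is a null set, and $\pi$ is almost surely not realized. If $J>0$, then $Z$ determines $(u,\alpha)$, hence $\theta$, $m$ and $\lambda=\rho D$. This proves the first claim.

On $\{J>0\}$ we change variables in three steps.

1. Replace $z_\Sigma$ by $(u,\alpha)$ and write $u=D\theta$ in polar coordinates in $W$. Then $dz_\Sigma=J\,D^{d-|E|}\,dD\,d\theta\,d\alpha$. Since $W$ depends only on $\zeta$, Tonelli's theorem lets us fix $\theta$ right after $\zeta$.
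2. Split $z_{j_\pm}$, $(z_j)_{j\in R}$ and the centered points of $L$ into their components along $\theta$ and orthogonal to it. Let $\chi$ consist of $\zeta$, $\theta$ and the orthogonal components. Since $W^\perp\subset\theta^\perp$, the Jacobian $J$ is a function of $\chi$. We absorb it into $\omega$.
3. The remaining variables are $\alpha$, $t_\pm$, $m_R$, the centered values of $m_L$, and $D>0$. Replace $D$ by $\sum_{j\in L}m_j=D-\sum_{j\in S}\alpha_jm_j$. Up to a constant factor, this gives Lebesgue measure on $\{(m,\alpha)\in\mathcal M\times\mathcal A:\alpha^\top m>0\}$, with $D=\alpha^\top m$.

Let $p_j=\Pi_{\theta^\perp}z_j$ for $j\notin L$, and $p_j=\Pi_{\theta^\perp}(z_j-z_\Sigma/|L|)$ for $j\in L$. These are functions of $\chi$. Projecting (13) on $\theta^\perp$ gives (6).

If $\pi$ is realized, then $(m,\alpha)\in\mathcal C$. Conversely, if $(m,\alpha)\in\mathcal C$, then $\rho\nu\ge\alpha^\top m>0$. The choice

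$$\lambda=\rho D,\qquad w=\theta/\rho,\qquad\beta=D(t_--t_+)/2$$

satisfies (2) and realizes $\pi$. This proves (7). $\square$

### A.2 Three consecutive events (Proposition 4)

The partition is constant on $(\lambda_1,\lambda_2)$ and on $(\lambda_2,\lambda_3)$. By continuity, the indices of $E$ are fractional on both. By Proposition 1, $(\alpha,\beta)$ is affine on each interval. Its limits satisfy (2), and $(\alpha,\beta)$ is unique at a regular event. So $\alpha$ and $\xi$ are affine on $[\lambda_1,\lambda_2]$ and on $[\lambda_2,\lambda_3]$. In particular, $\xi_E=0$ throughout.

Near $\lambda_2$, the strict inequalities $\xi_L<0$, $\xi_R>0$ and $0<\alpha_E<1$ persist, and (2) gives $(\alpha_i-a)\xi_i=0$. On each side of $\lambda_2$, one of the affine functions $\alpha_i-a$ and $\xi_i$ therefore vanishes identically. They cannot both vanish identically, since the pattern would be realized more than once.

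Suppose that the same function vanishes on both sides. For small $\eta$, the average of the solutions $(\alpha,\beta)$ at $\lambda_2\pm\eta$ satisfies (2) at $\lambda_2$. It thus has $\alpha_i=a$ and $\xi_i=0$. Neither $\alpha_i-a$ nor $\xi_i$ takes both signs near $\lambda_2$, so both vanish at $\lambda_2\pm\eta$. Again the pattern would be realized more than once.

Hence $\alpha_i-a$ vanishes identically on one side, and $\xi_i$ on the other. On each side, the other function is affine, not identically zero, and zero at $\lambda_2$. It is therefore nonzero at the far end. $\square$

### A.3 Most events are interior (Proposition 6)

**A uniform bound on the noise.** Let $\Omega_2$ be the set of outcomes for which $r\le r_0$ and

$$\sup_{\|\theta\|=1,\ t_\pm\in\mathbb R}\Big\|\Pi_{\theta^\perp}\sum_jg_j\mathbb 1_{\{\langle z_j,\theta\rangle<t_{y_j}\}}\Big\|\le K_2.\tag{14}$$

We claim that $\mathbb E[M\mathbb 1_{\Omega_2^c}]\le2$.

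Recall that $n$ affine functions on $\mathbb R^k$ produce at most $(2n+1)^k$ sign vectors. A realized pattern is determined by $(i,a)$ and the signs of $\langle z_j,w\rangle+y_jb-1$. So almost surely $M\le M_0:=2n(2n+1)^{d+1}$.

The supremum in (14) is that of $|\sum_jX_j|$, where

$$X_j=\langle g_j,h\rangle\mathbb 1_{\{\langle z_j,\theta\rangle<t_{y_j}\}}$$

and $h$ also ranges over unit vectors orthogonal to $\theta$. The two factors of $X_j$ are independent, so $X_j$ is centered with variance at most one. For independent processes with these two properties, the symmetrization lemma [16, Lemma 2.3.7] gives, for $x^2\ge8n$,

$$\mathbb P\Big(\sup\Big|\sum_jX_j\Big|>x\Big)\le4\,\mathbb P\Big(\sup\Big|\sum_j\varepsilon_jX_j\Big|>x/4\Big),$$

where the $\varepsilon_j$ are independent random signs.

Condition on $G$ in $\Omega_1$, so that $\|G\|\le5\sqrt n$. The last supremum is at most $\max_B\|\sum_{j\in B}\varepsilon_jg_j\|$, taken over at most $(2n+1)^{d+2}$ sets $B$. A $1/2$-net of the sphere and Hoeffding's inequality bound the conditional probability by

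$$(2n+1)^{d+2}\,5^d\,e^{-x^2/(3200n)}.$$

Take $x=K_2$, and use Gaussian concentration for $r$. For $C_0$ large enough, $\mathbb P(\Omega_2^c)\le4e^{-9n/2}+1/M_0$. Since $M\le\min(2n3^{n-1},M_0)$, the claim follows.

**A contraction of the dual variables.** Fix $\pi$, and fix $\chi,m$ in (7) such that the corresponding section of $\mathcal C$ is nonempty. Then $\rho>0$. Let $Q=\mathcal A\cap[0,1]^n$.

Replace $\alpha_j$ by $1-\alpha_j$ for the negative points of $E$. This turns $Q$ into the slice of $[0,1]^E$ on which the coordinates sum to an integer $k$. The slice meets the open cube, so $1\le k\le|E|-1$. Its center gives a point $\alpha^{\rm c}\in Q$ whose coordinates in $E$ lie in $[1/d,1-1/d]$.

For $\alpha,\alpha'\in Q$ we have $|(\alpha-\alpha')^\top m|=\rho|\nu-\nu'|\le\rho d$. Let $\alpha^*$ maximize $\alpha^\top m$ on $Q$, with value $D^*>0$. Set

$$\eta=\min\Big(1,\frac{D^*}{\rho d}\Big),\qquad\alpha^\circ=(1-\eta)\alpha^*+\eta\alpha^{\rm c},\qquad\tau=\frac1{100d}\min\Big(1,\frac{|L|}{r_0K_2}\Big).$$

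Then $\alpha^{\circ\top}m\ge D^*-\eta\rho d\ge0$. So the map $\alpha\mapsto(1-\tau)\alpha+\tau\alpha^\circ$ sends the section into itself. It affects the integrand of (7) in two ways.

- It multiplies $d\alpha$ by $(1-\tau)^{|E|-1}$, and $D^{d-|E|}$ by at least $(1-\tau)^{d-|E|}$. The product is at least $1-\tau d\ge0.99$.
- By (6), it translates the points of $L$ by a common vector $h\perp\theta$ and fixes the other points. If the starting point is in $\Omega_2$, then $\|h\|\le\tau dr_0/|L|\le1/(100K_2)$. Almost everywhere $L=\{j:m_j<t_{y_j}\}$, so (14) applies. Hence $\varphi$ is multiplied by
$$\exp\Big(-\Big\langle h,\sum_{j\in L}g_j\Big\rangle-\tfrac12|L|\,\|h\|^2\Big)\ge0.98 .$$

It remains to check that the image is interior. Evaluate $D$ and $\nu$ at the image. Since $D\le D^*$, each coordinate in $E$ is at distance at least

$$\frac{\tau\eta}d\ge\frac1{100d^2}\min\Big(1,\frac{|L|}{r_0K_2}\Big)\min\Big(1,\frac D{\rho d}\Big)$$

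from $\{0,1\}$. By (3), $D/\rho\le\nu\le|L|+d+1\le2d|L|$. Together with $|L|\ge1$ and $r_0K_2\ge1$, this shows that the product of the two minima is at least $\min(1,D/(H\rho))$. So the image is interior.

We conclude that $\mathbb P(\pi\text{ realized and interior})\ge0.96\,\mathbb P(\pi\text{ realized},\,\Omega_2)$. Summing over $\pi$ finishes the proof. $\square$

## B The order $n/\sqrt\sigma$ is attained (Theorem 3)

We return to the original scale, $z_j=\bar z_j+\sigma g_j$. The negative points will force $w$ along a staircase, so that $w_1-w_2$ changes sign about $1/\sqrt\sigma$ times. Each sign change will exchange two large groups of positive points across the margin.

### B.1 The instance

Let $K\ge1$ be a large absolute constant, and let $\sigma_0$ be small in terms of $K$. Set

$$T=\Big\lfloor\frac1{4K\sqrt\sigma}\Big\rfloor\ge40,\qquad\delta=\frac1{4T},\qquad\ell=\Big\lfloor\frac n{6T}\Big\rfloor,\qquad q=2T\ell.$$

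Then $K\sqrt\sigma\le\delta\le2K\sqrt\sigma$ and $n/6\le q\le n/3$. Let $\mathbf e_1,\mathbf e_2$ be the first two basis vectors. Write $(k)=1$ for odd $k$ and $(k)=2$ for even $k$.

The negative points form clusters $k=1,\dots,T$. Cluster $k$ has $\bar z_j=\gamma_k\mathbf e_{(k)}$, where $\gamma_k=1-k\delta\in[3/4,1]$. Each cluster has $2\ell$ points, except the last, which has $\ell$. So there are fewer than $q$ negative points.

All other points are positive. They form two groups of at least $q$ points each, with centers $\bar z_j=\pm\sqrt\sigma(\mathbf e_1-\mathbf e_2)$.

### B.2 An ideal path

The *ideal* problem has no noise, and has all its positive points at the origin. Let $f_k$ be the sum of $\|\bar z_j\|$ over the clusters $k,k+2,k+4,\dots$. We have $f_T-f_{T+1}=\ell\gamma_T$, and for $k<T$,

$$f_k-f_{k+1}=2\ell\gamma_k-(f_{k+1}-f_{k+2}).$$

Backward induction gives $f_k-f_{k+1}\in\{\ell\gamma_k,\ \ell(\gamma_k+\delta)\}$.

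For $1\le k\le T/4$, put $\lambda_k=\gamma_kf_{k+2}/2$. In this range $\ell T/2\le f_{k+2}\le\ell T$. So the $\lambda_k$ are decreasing and lie in $[n/100,n]$. Since $\delta f_{k+2}\le\ell/4\le\ell\gamma_{k+1}^2$, we also have

$$f_{k+3}\le\gamma_kf_{k+2}/\gamma_{k+1}\le f_{k+1}.\tag{15}$$

We claim that the ideal problem at $\lambda_k$ is solved by $\bar b=1$ and

$$\bar w=\frac2{\gamma_k}\mathbf e_{(k)}+\frac2{\gamma_{k+1}}\mathbf e_{(k+1)}.$$

Take $\alpha=0$ on the clusters up to $k$, and $\alpha=1$ on the clusters from $k+2$ on. By (15), a common value in $[0,1]$ on cluster $k+1$ gives $Z^\top\alpha=\lambda_k\bar w$. The positive points all lie on the margin, and a common value in $[0,1]$ on them gives $y^\top\alpha=0$. So (2) holds, which proves the claim.

This solution has $\|\bar w\|\le4$, and

$$2\delta\le(-1)^k(\bar w_1-\bar w_2)\le4\delta,\qquad\bar\nu/2\ge(2T-2k-3)\ell\ge0.7q.$$

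### B.3 The perturbed path

Assume that $\|G\|\le5\sqrt n$, which has probability at least $1-e^{-9n/2}$. Let $F(w)$ and $\bar F(w)$ be the total hinge losses of the true and ideal problems, minimized over $b$. Both are convex, and

$$|F(w)-\bar F(w)|\le n\sqrt\sigma\,|w_1-w_2|+5n\sigma\|w\|.\tag{16}$$

Let $w$ be the true solution at $\lambda_k$, and put $x=\|w-\bar w\|$. Both objectives are $\lambda_k$-strongly convex, so

$$\lambda_kx^2\le(\bar F-F)(w)+(F-\bar F)(\bar w).$$

By (16),

$$x^2/100\le\sqrt\sigma\,(8\delta+\sqrt2\,x)+5\sigma(8+x).$$

Thus $x\le C\sqrt{K\sigma}$, which is at most $\delta/2$ for $K$ large. It follows that $\|w\|\le5$ and $(-1)^k(w_1-w_2)\ge\delta$.

By strong duality, $\nu$ equals the optimal value plus $\lambda_k\|w\|^2/2$, and the same holds in the ideal problem. Hence (16) gives $|\nu-\bar\nu|\le Cn\delta$. The total dual mass of the positive points is $\nu/2$. For $\sigma_0$ small, it therefore lies in $[0.6q,\,q]$.

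The margins of the two positive centers differ by $2\sqrt\sigma|w_1-w_2|\ge2K\sigma$. Call the group with the larger margin *upper* and the other *lower*. Call a point *typical* if $|\langle g_j,w\rangle|<K$. At most $625n/K^2\le q/100$ points are not typical, for $K$ large. Every typical lower point has a strictly smaller margin than every typical upper point.

If some typical upper point has $\alpha_j>0$, then every typical lower point has $\alpha_j=1$. The lower group then carries mass at least $0.99q$, and the upper group at most $0.01q$. Otherwise only atypical upper points carry mass, and the same bound on the upper group holds. In both cases the lower group carries mass at least $0.59q$.

The two groups exchange roles between $\lambda_k$ and $\lambda_{k+1}$. Hence

$$\|\alpha(\lambda_k)-\alpha(\lambda_{k+1})\|_1\ge0.58q.$$

At most $d+1$ indices are fractional at any parameter. Since $n\ge Cd$, at least $q/2$ indices lie in different parts of the partitions at $\lambda_k$ and $\lambda_{k+1}$.

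By continuity, an index that changes part at a breakpoint is fractional just before or just after it. So a breakpoint affects at most $2(d+1)$ indices. There are $\lfloor T/4\rfloor-1$ intervals $[\lambda_{k+1},\lambda_k]$, and each breakpoint belongs to at most two of them. We conclude that

$$N\ge\frac{(\lfloor T/4\rfloor-1)\,q}{8(d+1)}\ge\frac{c\,n}{d\sqrt\sigma}.\qquad\square$$
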